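# A Short Soundness Proof for Symbolic Büchi Controller Synthesis on Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Majumdar, Mallik, and Soudjani bound the almost sure winning region of a Büchi specification from below and above by two nested fixed points, and extract a winning controller from the lower one. Their theorem concerns discrete-time controlled Markov processes with a Borel state space and finitely many inputs. The fixed points are evaluated on a finite abstraction with two transition functions. One contains every possible transition, and the other contains only transitions whose probability is bounded away from zero.

We give a short, self-contained proof of this theorem in the same generality. The lower bound follows by summing a one-step inequality over time. The upper bound follows because the abstract states that a winning policy visits with positive probability form a post-fixed point. Neither argument needs an escape lemma, a zero–one law, a martingale, or an auxiliary game. The proof also bounds the expected waiting time for the target, and shows that the upper bound remains valid when no optimal policy exists.

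## 1 Introduction

Many control tasks require a noisy system to return to a target set again and again. Such a requirement is called a Büchi specification, and the basic qualitative question is from which states it can be enforced with probability one. For finite Markov decision processes, the answer depends only on the transition graph. For continuous state spaces, the sizes of the probabilities matter too, and one looks for computable bounds.

Majumdar, Mallik, and Soudjani [9] obtain such bounds for Borel state spaces and finite input sets. They partition the states into finitely many cells and record which transitions between cells are possible and which have uniformly positive probability. From these data they compute two sets $\underline W,\overline W$ and a controller. Their main result [9, Prop. 5.2, Thm. 5.3, Prop. 5.4] is that the controller wins almost surely on $\underline W$, and that the winning region of an optimal stationary policy, assumed to exist, lies between $\underline W$ and $\overline W$.

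The difficulty in the lower bound is that progress can be undone. The fixed point ranks the cells, and the controller lowers the rank with some probability, but a failed attempt may raise it. The proof in [9] first shows by value iteration that a path cannot be trapped in a single cell with a uniformly likely exit [9, Prop. 4.4], and then argues over the ranks. The passage from leaving cells to reaching the target needs a further argument (see Sec. 6.1).

Our first contribution replaces all of these steps by one count. Let $m_i$ be the expected number of visits to cells of rank at most $i$, up to the next visit to the target. If $\varepsilon$ bounds the probability of progress from below, then
$$m_0=0,\qquad m_{i+1}\le 1+m_i/\varepsilon .$$
The expected waiting time is therefore finite. Steps that raise the rank require no analysis.

Our second contribution is a direct proof of the upper bound. The proof in [9] examines the round of the outer iteration in which a cell is discarded, and traces each possible reason to a violation of the specification. We instead fix one winning policy and one initial state, and check that the cells visited with positive probability form a post-fixed point. The process is never restarted, so history-dependent and randomized policies cost nothing extra. A small variation covers all states of value one without assuming that an optimal policy exists. This removes the reservation about $\overline W$ in [9, Rem. 6].

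Several other routes lead to the lower bound. Majumdar et al. [8, Thm. 4.7] treat parity specifications by constructing a finite stochastic game, which they solve using the fair games of Banerjee et al. [3]. One can also show that almost all paths are fair and then argue over ranks on fair paths. Nazeri et al. [12, Thm. 3.3] prove such a fairness statement with Lévy's conditional Borel–Cantelli lemma. The classical variant rule [7, 10] first bounds the probability of reaching the target from below and then applies a zero–one law; see [2, Sec. 3] for a recent instance. Supermartingale rules [1] require a drift function and a theorem converting drift into recurrence. Each route passes through an intermediate theorem about infinite paths, and our simplification consists in doing without one.

The devices we use are themselves classical. The shape of the fixed point and its ranks come from de Alfaro and Henzinger [6]. Comparing expected numbers of visits is standard in the theory of transient sets [11, Ch. 8]. The post-fixed point principle is due to Knaster and Tarski [13], and is commonly applied to the whole winning region of a finite model, as in [5]. Restricting attention to what one winning policy visits is also familiar for finite models. Our contribution is the short proof that these devices give for the theorem of [9].

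## 2 Controlled Markov Processes

A *controlled Markov process* (CMP) is a triple $\mathfrak S=(\mathcal S,\mathcal U,T)$. Here $\mathcal S$ is a Borel space of states, $\mathcal U$ is a finite nonempty set of inputs, and $T(\cdot\mid s,u)$ is a Borel stochastic kernel on $\mathcal S$. A *path* is a sequence $(s_0,u_0,s_1,u_1,\dots)$.

A *policy* $\rho$ draws each $u_n$ from a universally measurable kernel, given $(s_0,u_0,\dots,s_n)$. It is *stationary* if $u_n=\mathcal C(s_n)$ for a universally measurable map $\mathcal C:\mathcal S\to\mathcal U$.

A policy $\rho$ and an initial state $s$ determine a probability measure $P=P_s^\rho$ on paths [4, Prop. 7.45]. By its construction,
$$P(E,\ s_{n+1}\in X)=\int_E T(X\mid s_n,u_n)\,dP \tag{1}$$
for every Borel set $X$ and every event $E$ determined by $(s_0,u_0,\dots,s_n,u_n)$. A comma between events denotes intersection.

## 3 Problem Definition

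**Büchi specification.** Fix a Borel set $B\subseteq\mathcal S$. We write $\lozenge X$ for the event that the path visits $X$, and $\square\lozenge B$ for the event that it visits $B$ infinitely often. Put
$$f(s,\rho):=P_s^\rho(\square\lozenge B),\qquad f^*(s):=\sup_\rho f(s,\rho),$$
$$\mathsf{WinDom}(\rho):=\{s\mid f(s,\rho)=1\},\qquad \mathsf{WinDom}^*:=\{s\mid f^*(s)=1\}.$$

**Approximating the winning region.** The problem is to bound $\mathsf{WinDom}^*$ from both sides, and to find a stationary policy that wins almost surely on the lower bound. Assumption 1 of [9] provides a stationary policy $\mathcal C^*$ with $f(\cdot,\mathcal C^*)=f^*$, so that $\mathsf{WinDom}^*=\mathsf{WinDom}(\mathcal C^*)$. We use this assumption only in Cor. 3, to state the result in its original form.

## 4 The Finite State Abstraction

### 4.1 Two transition functions

Let $\widehat{\mathcal S}$ be a finite partition of $\mathcal S$ into nonempty Borel sets, called *cells*. We write $Q(s)$ for the cell containing $s$, and $q_n:=Q(s_n)$ along a path. A set of cells is identified with its union.

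**Definition** ([9, Def. 4.2]). An *abstraction* of $\mathfrak S$ consists of such a partition and maps $\underline F,\overline F:\widehat{\mathcal S}\times\mathcal U\to2^{\widehat{\mathcal S}}$ satisfying
$$\overline F(q,u)\supseteq\Big\{q'\;\Big|\;\sup_{s\in q}T(q'\mid s,u)>0\Big\},\qquad 
\underline F(q,u)\subseteq\Big\{q'\;\Big|\;\inf_{s\in q}T(q'\mid s,u)>0\Big\}.$$

We fix an arbitrary abstraction. Since there are finitely many cells and inputs, a single $\varepsilon\in(0,1]$ satisfies $T(q'\mid s,u)\ge\varepsilon$ whenever $q'\in\underline F(Q(s),u)$.

### 4.2 One-step progress

Identity (1) has two immediate consequences, valid under every policy. First, $T(\cdot\mid s,u)$ is concentrated on $\overline F(Q(s),u)$, so almost surely
$$q_{n+1}\in\overline F(q_n,u_n)\quad\text{for all }n. \tag{2}$$
Second, if $E$ and $X$ are as in (1) and $T(X\mid s_n,u_n)\ge\varepsilon$ almost surely on $E$, then
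$$\varepsilon\,P(E)\le P(E,\ s_{n+1}\in X). \tag{3}$$
These are the only facts about the dynamics that the proofs use.

## 5 Controller Synthesis and Refinement

We recall the operators of [9]. Let $\underline B$ be the set of cells contained in $B$, and $\overline B$ the set of cells meeting $B$. For sets of cells $Y,Z$ and a transition function $F$, define
$$\begin{aligned}
\mathit{Cpre}_F(Y)&:=\{q\mid\exists u:\ F(q,u)\subseteq Y\},\\
\mathit{Pre}_F(Y)&:=\{q\mid\exists u:\ F(q,u)\cap Y\ne\emptyset\},\\
\mathit{Apre}(Y,Z)&:=\{q\mid\exists u:\ \overline F(q,u)\subseteq Y\ \text{and}\ \underline F(q,u)\cap Z\neq\emptyset\},\\
\mathit{Upre}(Y,Z)&:=\{q\mid\exists u:\ \underline F(q,u)\subseteq Y\ \text{and}\ \overline F(q,u)\cap Z\neq\emptyset\}.
\end{aligned}$$

All four operators are monotone. For a monotone map $G$ on sets of cells, the least fixed point $\mu Z.G(Z)$ is reached by iterating $G$ from $\emptyset$. The greatest fixed point $\nu Y.G(Y)$ is reached by iterating from $\widehat{\mathcal S}$. A *post-fixed point*, meaning a set $V\subseteq G(V)$, lies in every iterate of the latter sequence, and hence in $\nu Y.G(Y)$.

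### 5.1 Under-approximation and the refined controller

The lower bound is $\underline W:=\nu Y.\mu Z.\,\underline\Phi(Y,Z)$, where
$$\underline\Phi(Y,Z):=\Big(\underline B^{\,c}\cap\big(\mathit{Apre}(Y,Z)\cup\mathit{Cpre}_{\overline F}(Z)\big)\Big)\cup\Big(\underline B\cap\mathit{Cpre}_{\overline F}(Y)\Big).$$
The last run of the inner iteration produces the sets
$$\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_k=\underline W,\qquad Z_{i+1}=\underline\Phi(\underline W,Z_i).$$
Algorithm 1 of [9] assigns to each cell $q\in Z_{i+1}\setminus Z_i$ an input $u$ witnessing its membership in $Z_{i+1}$:

- If $q\in\underline B$, then $\overline F(q,u)\subseteq\underline W$.
- If $q\notin\underline B$, then either $\overline F(q,u)\subseteq Z_i$, or both $\overline F(q,u)\subseteq\underline W$ and $\underline F(q,u)\cap Z_i\ne\emptyset$.

A *refined controller* is any stationary policy $\mathcal C$ that applies these inputs on the cells of $\underline W$. It is arbitrary elsewhere.

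In every case $\overline F(q,u)\subseteq\underline W$. By (2), almost every path under $\mathcal C$ that enters $\underline W$ therefore stays there. Moreover, the two alternatives for $q\notin\underline B$ give $Z_i$ probability $1$ and at least $\varepsilon$, respectively. Since the sets $Z_i$ increase and $\underline B\subseteq B$, we have
$$T(Z_i\mid s,\mathcal C(s))\ge\varepsilon\qquad\text{for all } s\in Z_{i+1}\setminus B. \tag{4}$$

**Theorem 1.** *For every abstraction of a CMP and every refined controller $\mathcal C$, we have $\underline W\subseteq\mathsf{WinDom}(\mathcal C)$.*

*Proof.* Let $s\in\underline W$ and $P=P_s^{\mathcal C}$, and fix a time $t$. For $n\ge t$, let $A_n$ be the event that $s_j\notin B$ for all $t\le j<n$. Put
$$m_i:=\sum_{n\ge t}P(A_n,\ s_n\in Z_i).$$
By (4), inequality (3) applies to $E=A_{n+1}\cap\{s_n\in Z_{i+1}\}$ and $X=Z_i$. Hence
$$P(A_n,\ s_n\in Z_{i+1})\ \le\ P(A_n\setminus A_{n+1})+\varepsilon^{-1}P(A_{n+1},\ s_{n+1}\in Z_i).$$
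The events $A_n\setminus A_{n+1}$ are disjoint, so summing over $n\ge t$ gives
$$m_{i+1}\le 1+m_i/\varepsilon. \tag{5}$$
As $m_0=0$, it follows that $m_k$ is finite. The path almost surely stays in $Z_k=\underline W$, so $m_k=\sum_{n\ge t}P(A_n)$, and thus $P(A_n)\to0$. Hence $B$ is almost surely visited at or after time $t$. Intersecting these events over all $t$ gives $P(\square\lozenge B)=1$. ∎

**Remark 1.** The expected number of steps from time $t$ until the path is in $B$ equals $m_k-1$. By (5), for every $s\in\underline W$ and every $t$, it is at most $\varepsilon^{-1}+\dots+\varepsilon^{-(k-1)}$.

**Remark 2.** For an arbitrary initial state $s$, add the condition $s_t\in\underline W$ to each $A_n$. The same proof shows that almost every path with $s_t\in\underline W$ visits $B$ at or after time $t$. Since paths entering $\underline W$ almost surely stay there, we obtain $f(s,\mathcal C)\ge P_s^{\mathcal C}(\lozenge\underline W)$. This is the quantitative lower bound of [9, Sec. 5.5].

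### 5.2 Over-approximation

The upper bound is $\overline W:=\nu Y.\mu Z.\,\overline\Phi(Y,Z)$, where
$$\overline\Phi(Y,Z):=\Big(\overline B^{\,c}\cap\mathit{Upre}(Y,Z)\Big)\cup\Big(\overline B\cap\big(\mathit{Cpre}_{\underline F}(Y)\cup\mathit{Pre}_{\overline F\setminus\underline F}(Y)\big)\Big).$$

**Theorem 2.** *For every abstraction of a CMP and every policy $\rho$, we have $\mathsf{WinDom}(\rho)\subseteq\overline W$.*

*Proof.* Let $s\in\mathsf{WinDom}(\rho)$ and $P=P_s^\rho$. Put
$$V:=\{q\mid P(\lozenge q)>0\},\qquad R:=\mu Z.\,\overline\Phi(V,Z).$$
Since $Q(s)\in V$, it suffices to prove $V\subseteq R$, for then $V$ is a post-fixed point of the outer iteration and $V\subseteq\overline W$.

If $P(q_n=q,\ u_n=u)>0$, then (3) gives $\underline F(q,u)\subseteq V$. There are only countably many triples $(n,q,u)$, so almost surely
$$\underline F(q_n,u_n)\subseteq V\quad\text{for all }n. \tag{6}$$

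Consider a path satisfying (2), (6), and $\square\lozenge B$, and recall that $R=\overline\Phi(V,R)$. If $q_n\in\overline B$, the $\mathit{Cpre}$ term gives $q_n\in R$. If $q_n\notin\overline B$ and $q_{n+1}\in R$, the $\mathit{Upre}$ term gives $q_n\in R$. Going backwards from the infinitely many visits to $B$, we find that the entire path lies in $R$. Almost every path is of this kind, so $V\subseteq R$. ∎

### 5.3 The maximal winning region

Theorem 1 is [9, Thm. 5.3]. The following corollary is [9, Props. 5.2 and 5.4], and completes the proof of the main result of that paper.

**Corollary 3.** *If $\mathcal C^*$ is an optimal stationary policy, then every abstraction satisfies $\underline W\subseteq\mathsf{WinDom}(\mathcal C^*)\subseteq\overline W$.*

*Proof.* For a refined controller $\mathcal C$, Thm. 1, optimality, and Thm. 2 give in turn
$$\underline W\subseteq\mathsf{WinDom}(\mathcal C)\subseteq\mathsf{WinDom}(\mathcal C^*)\subseteq\overline W.\qquad ∎$$

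The same deduction applies if $\mathcal C^*$ merely has a maximal winning region among stationary policies, as in [9, Prob. 2]. The lower inclusion then holds in the same sense, everywhere or almost everywhere, as the maximality.

We now go beyond the original statement. When no optimal policy is available, it is enough to replace "almost surely" by "with probability tending to one" in the proof of Thm. 2.

**Proposition 4.** *Every abstraction of a CMP satisfies $\underline W\subseteq\mathsf{WinDom}^*\subseteq\overline W$, whether or not an optimal policy exists.*

*Proof.* The first inclusion follows from Thm. 1. For the second, let $f^*(s)=1$, choose policies $\rho_j$ with $f(s,\rho_j)\to1$, and write $P_j=P_s^{\rho_j}$. Put
$$V:=\{q\mid \limsup\nolimits_j P_j(\lozenge q)>0\},\qquad R:=\mu Z.\,\overline\Phi(V,Z).$$
Suppose $q'\in\underline F(q,u)\setminus V$, and let $E_n$ be the event that the cell–input pair $(q,u)$ first occurs at time $n$. These events are disjoint, so (3) gives
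$$\varepsilon\,P_j\Big(\bigcup_nE_n\Big)\le\sum_nP_j(E_n,\ s_{n+1}\in q')\le P_j(\lozenge q')\longrightarrow0 .$$
There are finitely many pairs $(q,u)$, so the $P_j$-probability of (6) tends to one. As shown in the proof of Thm. 2, every path satisfying (2), (6), and $\square\lozenge B$ lies in $R$. Hence $P_j(\lozenge q)\to0$ for every $q\notin R$. Thus $V\subseteq R$, and $Q(s)\in V\subseteq\overline W$. ∎

**Remark 3.** Neither proof of the upper bound uses the term $\mathit{Pre}_{\overline F\setminus\underline F}(Y)$. Theorem 2, Cor. 3, and Prop. 4 therefore remain true when it is deleted from $\overline\Phi$. By monotonicity, the deletion cannot enlarge $\overline W$.

## 6 Examples

Both examples have a single input, which we omit from the notation.

### 6.1 A chain that loses its progress

Let $k\ge3$, $0<\varepsilon<1$, $\mathcal S=\{1,\dots,k\}$, and $B=\{1\}$. From $i\ge2$, the chain moves to $i-1$ with probability $\varepsilon$ and to $k$ otherwise. From $1$ it moves to $k$. Take singleton cells, with $\underline F(i)=\{i-1\}$ and $\overline F(i)=\{i-1,k\}$ for $i\ge2$, and $\underline F(1)=\overline F(1)=\{k\}$. Then $\underline W=\mathcal S$ and $Z_i=\{1,\dots,i\}$.

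The path $k,k-1,k,k-1,\dots$ follows $\overline F$ and leaves every cell it enters, yet never reaches $B$. Excluding paths that are trapped in one cell therefore does not exclude all losing paths.

The chain also attains the bound of Rem. 1. Take $s=k$ and $t=0$, so that $m_1=1$. For $1\le i<k$, the visits counted by $m_i$ arise exactly from downward steps taken in $Z_{i+1}\setminus B$. Hence $m_i=\varepsilon(m_{i+1}-1)$, which is equality in (5).

### 6.2 A smaller over-approximation

Take two cells, the target $B=\{b,b'\}$ and an absorbing state $\phi$. The state $b$ moves to $\phi$, and $b'$ moves to $b$ or $\phi$ with probability $1/2$ each. No state is winning. The tightest abstraction has
$$\underline F(B)=\{\phi\},\qquad \overline F(B)=\{B,\phi\},\qquad \underline F(\phi)=\overline F(\phi)=\{\phi\}.$$
The first outer iteration for $\overline W$ discards $\phi$. The term $\mathit{Pre}_{\overline F\setminus\underline F}$ then keeps $B$ forever, so $\overline W=\{B\}$. Without that term, the second iteration discards $B$ and returns the exact winning region.

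## 7 Future Work

The proof treats a single alternation of fixed points. It would be useful to know whether a similar count gives an equally short proof for the parity specifications of [8]. The argument also does not address when the two bounds converge as the partition is refined.
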